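# A short proof of the fast propagation theorem for the iterative proportional fitting procedure

Claude

*Autonomous unpublished manuscript*

**Abstract**

For discrete variables and a consistent family of prescribed marginals, Badsberg and Malvestuto (2001) proved that a step of the iterative proportional fitting procedure is performed correctly on a *fast propagation tree*. They also proved that propagation on this tree takes no more arithmetic than on the *Markovian propagation tree* from which it is derived. We give a short, self-contained proof. It rests on one identity between marginals, obtained by cutting the Markovian tree at a node, and on two properties preserved by every move in the construction of the fast tree. Zero probabilities are allowed, and the Markovian tree need not be optimal. The comparison extends to a whole run of the procedure, provided that at most one further table is refreshed between consecutive steps.

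*Keywords:* Acyclic hypergraph; Iterative proportional fitting procedure; Markov extension; Propagation tree

## 1. Introduction

The iterative proportional fitting (IPF) procedure (Deming and Stephan, 1940) approaches the maximum-entropy extension of a consistent family of discrete distributions by fitting them one at a time (Csiszár, 1975). Jiroušek and Přeučil (1995) saved space by storing only the marginals of each approximation on an acyclic hypergraph. Badsberg and Malvestuto (2001) updated these marginals along a *Markovian propagation tree*, following the technique used for Markov networks (Lauritzen and Spiegelhalter, 1988; Jensen et al., 1990; Jensen and Jensen, 1994). They then pruned and rearranged this tree into a *fast propagation tree*. Their main result (their Theorem 2) says that propagation on the new tree is correct and no slower. For later work on tree implementations, see Teh and Welling (2003) and Malvestuto (2010).

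The only proof of this theorem that we know is the original one. It first treats the Markovian tree, using the theorem that pairwise consistency implies consistency on acyclic hypergraphs (Vorob'ev, 1962) and a cancellation in the closed formula for the Markov extension. That formula is matched to the tree by a lemma on the degrees of dividers. A further induction along paths, with two cases, then justifies the shortcuts of the fast tree.

The present proof uses none of these steps. We compare the marginals of the old and new joint distributions directly, across a single cut of the tree. The cut may be made at any ancestor contained in the node being updated, so a shortcut needs no more justification than an original arc. Correctness on the Markovian tree becomes a special case of the argument.

The calculation across a cut is a standard use of the distributive law (Shafer and Shenoy, 1990; see also Nuel, 2012, Proposition 14). It expresses the conditional independence that Jensen (1995) uses to interpret ratios of separator tables. Our contribution is to derive the whole correctness statement from one application of it. The node-by-node comparison of costs is due to Badsberg and Malvestuto. We add to it the cost of the initial marginalisation, which their comparison leaves out.

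Section 2 fixes the notation. Section 3 describes propagation and proves the identity. Section 4 proves the theorem and discusses consecutive steps, and Section 5 closes the paper.

## 2. Background

### 2.1. Hypergraphs

Let $V$ be a finite set of variables, each with finitely many values. The *size* $\|X\|$ of a set $X\subseteq V$ is the number of its states. Let $\boldsymbol H$ be a hypergraph with vertex set $V$, and let $\boldsymbol K$ be a connected, reduced, acyclic cover of $\boldsymbol H$, with divider hypergraph $\boldsymbol D$ and edge-divider tree $T$. These objects are the input of the algorithms, and we need only the following parts of their definitions.

- The edges of $\boldsymbol K$ have union $V$, and each edge of $\boldsymbol H$ lies in an edge of $\boldsymbol K$.
- The nodes of $T$ are the sets in $\boldsymbol K$ and $\boldsymbol D$, called $\boldsymbol K$*-nodes* and $\boldsymbol D$*-nodes* (or *dividers*). Each arc joins a $\boldsymbol K$-node to a $\boldsymbol D$-node contained in it.
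- (*Separation property*) A variable that belongs to two nodes belongs to every node on the path between them.

In a rooted tree, each node counts among its own ancestors and descendants.

**Example 1.** Let $\boldsymbol H=\{ax,bx,cx,ay,by,cy,ab,bc\}$, where $a,b,c$ are binary and $x,y$ have $N\ge 2$ values each. We may take $\boldsymbol K=\{abcx,abcy\}$ and $\boldsymbol D=\{abc\}$. Then $T$ is the path with nodes $abcx$, $abc$, $abcy$.

### 2.2. Probabilistic databases

If $f$ is a function of the variables in $U$ and $X\subseteq U$, we write $f^{\downarrow X}$ for its sum over the variables in $U\setminus X$. A quotient with zero denominator is taken to be $0$. A *probabilistic database* is a family of distributions on subsets of $V$. It is *consistent* if its members are marginals of one distribution on $V$, called an *extension*.

A distribution $Q$ on $V$ *factorises* if $Q=\prod_{A\in\boldsymbol K}\varphi_A$, where $\varphi_A\ge0$ depends only on the variables in $A$. Such a $Q$ is the unique maximum-entropy extension, or *Markov extension*, of its marginals on $\boldsymbol K$. We recall the classical argument. Let $R$ have the same marginals on $\boldsymbol K$. Wherever some $\varphi_A$ vanishes, so does $Q^{\downarrow A}=R^{\downarrow A}$; hence $R$ vanishes wherever $Q$ does. On the support of $Q$ we have $\log Q=\sum_A\log\varphi_A$, so $\sum R\log Q=\sum Q\log Q$. The entropy of $Q$ therefore exceeds that of $R$ by $\sum R\log(R/Q)$, which is positive unless $R=Q$.

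Let $\{p_E:E\in\boldsymbol H\}$ be a consistent database. The IPF step that fits $p_E$ replaces the current approximation $Q$ by
$$Q'=\frac{p_E}{Q^{\downarrow E}}\,Q .$$
All that we use about this step is the following condition:

$(\ast)$ *$Q$ factorises, and $p_E$ vanishes wherever $Q^{\downarrow E}$ does.*

Under $(\ast)$, $Q'$ is a distribution with $Q'^{\downarrow E}=p_E$. It also factorises, because $E$ lies in an edge of $\boldsymbol K$.

Condition $(\ast)$ holds at every step of the procedure. The initial distribution is uniform, either on all states or on those at which every $p_E$ is positive. In both cases it factorises and is positive on the support of a fixed extension $R$ of the database. These two properties imply $(\ast)$, since $p_E=R^{\downarrow E}$, and they pass from $Q$ to $Q'$.

## 3. Markovian propagation trees

Fix an edge $E$ of $\boldsymbol H$ and a $\boldsymbol K$-node $A_0\supseteq E$. Direct $T$ away from $A_0$, and add a new root $E$ with the arc $E\to A_0$. The result is a *Markovian propagation tree* $\mathcal M$. Since $E\subseteq A_0$, it still has the separation property.

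The two algorithms to be compared apply the same rules to different trees, so we state the rules once. The input tree has root $E$, and its other nodes are all the $\boldsymbol K$-nodes and some of the $\boldsymbol D$-nodes. Each node $Z$ carries a table $q_Z$, with $q_E=p_E$ at the root.

**Propagation algorithm**

*Step 1.* Choose a non-root node $X\supseteq E$ and set $r_E:=p_E/q_X^{\downarrow E}$.

*Step 2.* Visit the non-root nodes, each after its parent. At a node $Z$ with parent $Y$, proceed as follows.

- *Case 1: $Z$ is a $\boldsymbol D$-node.* Compute $s:=q_Y^{\downarrow Z}$, then set $r_Z:=s/q_Z$ and $q_Z:=s$.
- *Case 2: $Z$ is a $\boldsymbol K$-node.* Set $q_Z:=r_Y\,q_Z$.

On the tree $\mathcal M$, this is the *Markovian propagation (MP) algorithm*. Badsberg and Malvestuto write `nil` for a quotient with zero denominator. Such an entry only ever multiplies a zero, so our convention gives the same tables $q_Z$.

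We count operations as they do. Step 1 takes $\|X\|$ additions and $\|E\|$ divisions. Case 1 takes $\|Y\|$ additions and $\|Z\|$ divisions, and Case 2 takes $\|Z\|$ multiplications. The running time is a weighted sum of the three counts, with fixed positive weights.

**Lemma 1.** *Assume $(\ast)$. If $Y$ is an ancestor of $A$ in $\mathcal M$ and $Y\subseteq A$, then*
$$Q'^{\downarrow A}=\frac{Q'^{\downarrow Y}}{Q^{\downarrow Y}}\;Q^{\downarrow A}.$$

**Proof.** Let $W$ be the union of the descendants of $Y$, and let $U$ be the union of $Y$ and all remaining nodes. Then $E\subseteq U$ and $U\cup W=V$, and the separation property gives $U\cap W=Y$.

Group the factors of $Q$ as $Q=fg$, with $f$ a function on $U$ and $g$ a function on $W$. Since $E\subseteq U$, we also have $Q'=f'g$, with $f'$ a function on $U$ and the same $g$. For $Y\subseteq S\subseteq W$, summing over $U\setminus Y$ and over $W\setminus S$ gives
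$$Q^{\downarrow S}=f^{\downarrow Y}g^{\downarrow S},\qquad Q'^{\downarrow S}=f'^{\downarrow Y}g^{\downarrow S}.$$
Taking $S=A$ and $S=Y$, we obtain $Q'^{\downarrow A}Q^{\downarrow Y}=Q'^{\downarrow Y}Q^{\downarrow A}$. This proves the claim where $Q^{\downarrow Y}>0$. Elsewhere $Q^{\downarrow A}$ vanishes, and so does $Q'^{\downarrow A}$, because $Q'$ vanishes wherever $Q$ does. □

## 4. Fast propagation trees

The *fast propagation tree* $\mathcal F$ is built from $\mathcal M$ as follows. The first pass consists of Steps 1–5 of the construction of Badsberg and Malvestuto, and the second pass is their Step 6.

**Fast propagation tree algorithm**

Start with $\mathcal F:=\mathcal M$ and with all $\boldsymbol K$-nodes unmarked.

*First pass.* Let $Y$ run through the root and the $\boldsymbol D$-nodes, in a topological order of $\mathcal M$. If $Y$ is a $\boldsymbol D$-node that has become a leaf, delete it. Otherwise, take every unmarked $\boldsymbol K$-node that contains $Y$ and descends from $Y$ in $\mathcal F$, mark it, and make $Y$ its parent.

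*Second pass.* Let $B$ run through the remaining $\boldsymbol D$-nodes, by nondecreasing cardinality. Among the nodes that contain $B$ and do not descend from $B$ in $\mathcal F$, make one of least size the parent of $B$.

The propagation algorithm on $\mathcal F$ is the *fast propagation (FP) algorithm*. We do not need a full description of $\mathcal F$.

**Lemma 2.** *Both $\mathcal M$ and $\mathcal F$ are trees with root $E$ that contain all $\boldsymbol K$-nodes, and in both of them:*

(a) *the parent of a $\boldsymbol K$-node $A$ is the root or a $\boldsymbol D$-node, is contained in $A$, and is an ancestor of $A$ in $\mathcal M$;*

(b) *the parent of a $\boldsymbol D$-node $B$ contains $B$, and its size is at most that of the parent of $B$ in $\mathcal M$.*

**Proof.** For $\mathcal M$ this holds by definition. Each move either deletes a leaf $\boldsymbol D$-node or attaches a node to one of its non-descendants. So we always have a tree with root $E$ containing all $\boldsymbol K$-nodes.

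The first pass reattaches only $\boldsymbol K$-nodes, each to one of its current ancestors. No node gains an ancestor in this way, so (a) is preserved. The second pass reattaches only $\boldsymbol D$-nodes, and the current parent of $B$ is always one of the candidates, so (b) is preserved. □

**Theorem 1** (Badsberg and Malvestuto, 2001). *Assume $(\ast)$. Let $\mathcal M$ be any Markovian propagation tree with root $E$, and let $\mathcal F$ be a fast propagation tree built from it. Suppose that each algorithm starts with $q_Z=Q^{\downarrow Z}$ at the non-root nodes of its tree.*

(i) *Both the FP and the MP algorithm end with $q_Z=Q'^{\downarrow Z}$ at every node of their tree. In particular, these tables form a consistent database whose Markov extension is $Q'$.*

(ii) *Step 2 of the FP algorithm uses no more additions, multiplications or divisions than Step 2 of the MP algorithm. If the FP algorithm chooses $X$ of least size in Step 1, the same holds for the two algorithms as a whole.*

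**Proof.** (i) We show, from the root downwards, that each node $Z$ receives $q_Z=Q'^{\downarrow Z}$ and, unless it is a $\boldsymbol K$-node, $r_Z=Q'^{\downarrow Z}/Q^{\downarrow Z}$. At the root this holds because $p_E=Q'^{\downarrow E}$ and $q_X^{\downarrow E}=Q^{\downarrow E}$. Suppose it holds at the parent $Y$ of $Z$.

In Case 1, property (b) gives $Z\subseteq Y$, so $s=Q'^{\downarrow Z}$, and both assignments are as claimed. In Case 2, property (a) and Lemma 1 give $r_YQ^{\downarrow Z}=Q'^{\downarrow Z}$. Finally, $Q'$ factorises, so it is the Markov extension of its marginals.

(ii) In Step 2, a $\boldsymbol K$-node costs the same in both trees. A $\boldsymbol D$-node is either absent from $\mathcal F$ or, by (b), costs no more there than in $\mathcal M$.

Now let $X$ be the node used by the MP algorithm in Step 1. If $X$ is in $\mathcal F$, then Step 1 of the FP algorithm costs no more. Otherwise $X$ is a deleted $\boldsymbol D$-node. Its parent $A$ in $\mathcal M$ is a $\boldsymbol K$-node containing $E$, so Step 1 of the FP algorithm takes at most $\|A\|$ additions. These are paid for by the $\|A\|$ additions that the MP algorithm spends at $X$ in Step 2 and the FP algorithm omits. □

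**Example 1** (*continued*). For $E=ab$, take $\mathcal M$ to be $ab\to abcx\to abc\to abcy$. In $\mathcal F$, both $\boldsymbol K$-nodes are children of the root, and $abc$ is deleted. The MP algorithm uses $8$ additions in Step 1 and $8N$ in Step 2. The FP algorithm uses $8N$ in Step 1 and none in Step 2. Thus Step 1 alone can be dearer on the fast tree.

Theorem 1 concerns one step. After that step, the tables of the deleted dividers are out of date. Badsberg and Malvestuto (2001, Remark 2) therefore refresh those that occur in the next fast tree. The comparison survives this extra work if we also refresh the table that the MP algorithm would read first.

**Corollary 1.** *Run the IPF procedure on a consistent database, with all tables initialised to the marginals of the initial distribution. Let $\mathcal M_t$ and $\mathcal F_t$ be the trees for the $t$th step, and let $X_t$ be the node used in Step 1 of the MP algorithm. Carry out the $t$th step as follows:*

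1. *perform Step 1 with the table $q_{X_t}$, and Step 2 on $\mathcal F_t$;*
2. *for each divider $B$ outside $\mathcal F_t$ that is a node of $\mathcal F_{t+1}$ or equals $X_{t+1}$, set $q_B:=q_Y^{\downarrow B}$, where $Y$ is a node of $\mathcal F_t$ of least size containing $B$.*

*Then each step yields the marginals on $\boldsymbol K$ of the corresponding IPF approximation. It uses no more additions, multiplications or divisions than the corresponding MP step.*

**Proof.** By induction, the $t$th step starts with up-to-date tables at $X_t$ and at the non-root nodes of $\mathcal F_t$. This is all that the proof of Theorem 1(i) needs. The refreshing then restores the hypothesis for step $t+1$.

Step 1 costs the same in both methods, and the nodes of $\mathcal F_t$ cost no more than in $\mathcal M_t$. For a refreshed divider $B$, its parent in $\mathcal M_t$ is a candidate for $Y$. So refreshing $B$ costs no more than the MP algorithm spends at $B$. □

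**Example 1** (*continued*). The provision for $X_{t+1}$ matters. Fit the edges cyclically in the order listed. For the first six edges, $\mathcal F=\mathcal M$. Suppose that only the dividers of the next fast tree are refreshed. Then the steps for $ab$ and $bc$ both read a $\boldsymbol K$-node in Step 1, and $abc$ must be refreshed after the second of them. This takes $24N$ additions, against $16N+16$ for the MP algorithm, and saves at most $16$ divisions. For large $N$, the whole cycle is slower than with the MP algorithm. This does not conflict with Theorem 1, which involves no refreshing.

## 5. Closing remarks

The proof of Theorem 1 uses the fast tree only through Lemma 2. The theorem therefore holds for every tree with the properties listed there, and the processing orders and marking rule of the construction play no part in it. The optimality of $\mathcal M$ is not used either. Taking $\mathcal M$ optimal gives the statement of Badsberg and Malvestuto. We have not addressed their conjecture that finding the best order in which to fit the input distributions is computationally hard.
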